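# An exact gap equation for the Dirac spectrum at finite temperature and finite volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the quenched chiral Gaussian Unitary Ensemble with a deterministic diagonal matrix $Y$ added. For large matrix size $N$ and in the broken phase, its small squared eigenvalues are known to be the points of the Bessel process divided by the root of a gap equation. Using a duality which exchanges $Y$ with a matrix of quark masses, we find an exact counterpart of this statement for every $N$, every topological charge and every $Y$. The number of eigenvalues below a given point is distributed like the number of singular values above one of a Gaussian matrix built from $Y$ and the Bessel process. If all diagonal entries of $Y$ are equal, the whole spectrum is jointly distributed like the roots of a matrix gap equation. For every $Y$, the spectral density at the origin and the law of a zero mode are given exactly by the gap equation with independent exponential weights.

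## 1 Introduction

Chiral random matrix models describe those properties of the small eigenvalues of the QCD Dirac operator which are fixed by symmetry [1,2]. Temperature enters through a deterministic matrix $Y={\rm diag}(y_1,\dots,y_N)$ added to a Gaussian matrix $W$ [3,4]. The non-zero Dirac eigenvalues are then $\pm\sqrt{\lambda_j}$, where $\lambda_1\le\dots\le\lambda_N$ are the eigenvalues of $(W+Y)^\dagger(W+Y)$. We use units in which the entries of $W$ have variance one. For large $N$ the chiral condensate, which is tied to the spectral density by the Banks-Casher relation [5], is $\Xi=\sqrt{\bar q}/N$. Here $\bar q$ is the positive root of the gap equation [4]

$$\sum_{n=1}^N\frac1{y_n^2+\bar q}=1 .\tag{1}$$

If there is no such root, chiral symmetry is restored.

Guhr and Wettig [6], and independently Jackson, Şener and Verbaarschot [7], found that in the broken phase $Y$ affects the microscopic correlations only through $\Xi$. Thus $\bar q\lambda_j$ converges in law to $b_j$, where $b_1<b_2<\dots$ is the Bessel process, i.e., the microscopic spectrum at zero temperature. Dynamical quarks and topology were included in Refs. [8,9]. Together with Eq. (1), this result says that $\lambda_j$ behaves for large $N$ like the solution $x$ of

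$$\sum_{n=1}^N\frac1{y_n^2+b_j/x}=1 .\tag{2}$$

At finite $N$ the correlation kernel is known as a double integral [6,9,10], from which the gap equation and the Bessel process emerge only in a saddle-point approximation. There are also non-asymptotic estimates of the lowest eigenvalue, for equal $y_n$ [11] and, up to universal constants, for real $W$ and arbitrary $Y$ [12].

In this paper we ask whether Eq. (2) is the limit of an exact relation. Can the spectrum at finite volume and finite temperature be obtained from the universal spectrum $b_i$ by means of a gap equation? Let $g_{ni}$ be independent standard complex Gaussians, independent of the $b_i$, and let

$$G(x)=\left[\frac{g_{ni}}{\sqrt{y_n^2+b_i/x}}\right]_{n=1,\dots,N;\ i=1,2,\dots}.\tag{3}$$

The left side of Eq. (2) is the squared norm of the $j$-th column of $G(x)$, averaged over the $g_{ni}$. For the quenched unitary ensemble, at any $N$ and any topological charge, we prove the following.

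(i) For every $Y$ and $x>0$, the number of $\lambda_j$ below $x$ has the same law as the number of singular values of $G(x)$ above one.

(ii) If all $y_n$ are equal, $\lambda_1,\dots,\lambda_N$ have the same joint law as the roots of $\det(1-G(x)G(x)^\dagger)=0$.

(iii) For every $Y$, the leading coefficient of the spectral density at the origin and the law of a zero mode are given by Eq. (1) with independent exponential variables in the numerators.

These statements hold in both phases and for all eigenvalues, not only the small ones.

For $Y=0$, statement (ii) follows from the ergodic decomposition of the inverse Wishart measures, obtained by Assiotis [13] with the method of Borodin and Olshanski [14]. We are not aware of such a relation for $Y\ne0$. Statement (i) rests on a duality between matrix size and number of flavors. Dualities of this kind are known for averages of characteristic polynomials [15,16], whereas ours is an equality of probability distributions. Gaussian matrices with variances of the form occurring in Eq. (3) were introduced by Borodin and Péché [17].

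The model and the known results we need are collected in Sec. 2. The duality is derived in Sec. 3. We prove (i) and (ii) in Sec. 4 and (iii) in Sec. 5, and conclude in Sec. 6. Convergence questions and two determinant calculations are treated in the appendices.

## 2 Formulation of the problem

We fix the notation in Sec. 2.1 and recall two known results in Sec. 2.2.

### 2.1 Definition of the model

In the sector of topological charge $\nu\ge0$ the Dirac matrix is

$$\begin{bmatrix}0&X\\X^\dagger&0\end{bmatrix},\qquad X=W+Y .\tag{4}$$

Here $W$ is a complex $(N+\nu)\times N$ matrix with density proportional to $\exp(-{\rm tr}\,WW^\dagger)$. This corresponds to $N\Sigma^2=1$ in Ref. [6], with $\Sigma$ the condensate at zero temperature. The matrix $Y$ has real diagonal entries $y_1,\dots,y_N$ and vanishes otherwise, as in Ref. [9]. A singular value decomposition reduces any other deterministic matrix to this form. We write $a_n=y_n^2$. Following Ref. [6], we speak of the special case if all $y_n$ are equal and of the general case otherwise.

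Averages are denoted by $\langle\cdots\rangle$ and equality in law by $\overset{d}{=}$. A standard complex Gaussian has $\langle|g|^2\rangle=1$, so that $|g|^2$ is a unit exponential variable. The sum of $n$ independent unit exponentials is called $\Gamma_n$, and $\Delta$ is the Vandermonde determinant.

### 2.2 Joint probability density and Bessel process

Let

$$\mathcal I_\nu(z)=\sum_{l\ge0}\frac{z^l}{l!\,(l+\nu)!},\qquad w(\lambda;a)=\lambda^\nu e^{-\lambda-a}\,\mathcal I_\nu(a\lambda).\tag{5}$$

Termwise integration gives

$$\int_0^\infty d\lambda\,e^{-z\lambda}w(\lambda;a)=(1+z)^{-\nu-1}e^{-az/(1+z)}\qquad(z>-1).\tag{6}$$

For distinct $a_n$, the unordered eigenvalues of $X^\dagger X$ have the density [6,9]

$$\frac1{N!}\,\frac{\Delta(\lambda)}{\Delta(a)}\,\det[w(\lambda_j;a_n)]_{j,n=1,\dots,N}.\tag{7}$$

Coinciding $a_n$ are obtained as limits.

Now take the model of size $k$ with $Y=0$ and the same $\nu$. Let $b_i^{(k)}$ be $k$ times the $i$-th smallest eigenvalue of $W^\dagger W$. As $k\to\infty$, any fixed number of the smallest $b_i^{(k)}$ converge jointly in law to the first points of the Bessel process $0<b_1<b_2<\dots$ [18]. This is the determinantal process with kernel $\int_0^1ds\,J_\nu(2\sqrt{bs})J_\nu(2\sqrt{b's})$. The usual microscopic variables are $2\sqrt{b_i}$.

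## 3 Duality between temperature and quark masses

We formulate the duality in Sec. 3.1 and prove it in Sec. 3.2.

### 3.1 Pseudofermion representation

For vectors $\alpha\in\mathbb R^N$ and $\beta\in\mathbb R^k$ with all $\alpha_n+\beta_f>0$, define

$$G(\alpha,\beta)=\left[\frac{g_{nf}}{\sqrt{\alpha_n+\beta_f}}\right],\qquad C(\alpha,\beta)=\#\{\text{singular values of }G(\alpha,\beta)\text{ above }1\}.\tag{8}$$

If $\alpha$ or $\beta$ is random, the $g_{nf}$ are taken independent of it.

Introduce $k$ valence masses $m_f\ge0$. For each of them consider a pseudofermion field, i.e., a Gaussian vector with covariance $(X^\dagger X+m_f^2)^{-1}$. In the eigenbasis of $X^\dagger X$ these fields are the columns of $G(\lambda,m^2)$. Hence $C(r\lambda,rm^2)$ counts the eigenvalues above $r$ of their Gram matrix.

Fix $r>0$ and put $\tau=1+r$. The dual model is the model (4) with size $k$, the same $\nu$, and diagonal entries $\tilde y_f=\sqrt\tau\,m_f$. Let $\tilde\lambda_1,\dots,\tilde\lambda_k$ be its squared singular values. We claim that

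$$\boxed{\ C(r\lambda,\ rm^2)\ \overset{d}{=}\ C(ra/\tau,\ r\tilde\lambda)\ }\tag{9}$$

for all $N$, $k$, $\nu$, $y_n$ and $m_f$. On the right side the masses play the role of the temperature matrix, and the $|y_n|/\sqrt\tau$ are the masses of $N$ flavors. For $k=1$ the left side concerns the norm of a single field, whose moment generating function was computed in Ref. [19].

### 3.2 Reduction to one-dimensional integrals

It suffices to compare the averages of $F(\alpha,\beta)=\langle(1-\xi)^{C(\alpha,\beta)}\rangle_g$ for $0\le\xi\le1$. This function is bounded, continuous, and symmetric in each group of variables. In Appendix B we show that $\Delta(\alpha)\Delta(\beta)F(\alpha,\beta)$ is a linear combination, with coefficients independent of $\alpha$ and $\beta$, of the functions

$$H_{IJ}=\exp\Big(-\sum_{n\in I}\alpha_n-\sum_{f\in J}\beta_f\Big)D_1D_2,\qquad D_1=\Delta(\alpha_I,-\beta_{J^c}),\quad D_2=\Delta(\alpha_{I^c},-\beta_J).\tag{10}$$

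Here $I\subset\{1,\dots,N\}$ and $J\subset\{1,\dots,k\}$ have equal size. Thus $D_1$ has $k$ arguments and $D_2$ has $N$ arguments.

We define an operator on functions of one variable by

$$(\mathcal Th)(\alpha)=\int_0^\infty d\lambda\,h(r\lambda)\,w(\lambda;\tau\alpha/r).\tag{11}$$

By Eq. (6),

$$\mathcal T e^{-z\alpha}=(1+rz)^{-\nu-1}\exp\Big(-\frac{\tau z}{1+rz}\,\alpha\Big).\tag{12}$$

The map $z\mapsto\tau z/(1+rz)$ has the fixed points $0$ and $1$. Expanding about them, we see that for a polynomial $p$

$$\mathcal Tp=\mathcal Up,\qquad \mathcal T(e^{-\alpha}p)=\tau^{-\nu-1}e^{-\alpha}\,\mathcal Vp,\tag{13}$$

where $\mathcal U$ and $\mathcal V$ map polynomials to polynomials. The generating function of $\mathcal U$ is Eq. (12), and that of $\mathcal V$ is

$$\mathcal Ve^{-z\alpha}=(1+rz/\tau)^{-\nu-1}\exp\Big(-\frac{z}{\tau+rz}\,\alpha\Big).\tag{14}$$

We need two properties of these operators. First, $\mathcal U\alpha^j=\tau^j\alpha^j$ and $\mathcal V\alpha^j=\tau^{-j}\alpha^j$ up to lower powers. Applied to all $n$ arguments of a Vandermonde determinant, they therefore multiply it by $\tau^{\binom n2}$ and $\tau^{-\binom n2}$, respectively.

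Second, let $\mathcal R$ be the reflection $\alpha\to-\alpha$. Eq. (14) gives $\mathcal{RVR}\,e^{-z\alpha}=(1-rz/\tau)^{-\nu-1}e^{-z'\alpha}$ with $z'=z/(\tau-rz)$. Since $1+rz'=(1-rz/\tau)^{-1}$ and $\tau z'/(1+rz')=z$, we have

$$\mathcal{RVR}=\mathcal U^{-1},\qquad\mathcal{RUR}=\mathcal V^{-1}.\tag{15}$$

Let a subscript $\alpha$ or $\beta$ indicate that an operator acts on all variables of that group which occur in the function. By Eq. (15), $\mathcal U_\beta$ acts on the arguments $-\beta_f$ of $D_1$ as $\mathcal V^{-1}$, and $\mathcal V_\beta$ acts on those of $D_2$ as $\mathcal U^{-1}$. The first property then yields

$$\mathcal V_\alpha D_1=\tau^{-\binom k2}\,\mathcal U_\beta D_1,\qquad \mathcal U_\alpha D_2=\tau^{\binom N2}\,\mathcal V_\beta D_2 .\tag{16}$$

According to Eq. (13), the effect of $\mathcal T_\alpha$ on $H_{IJ}$ is to replace $D_1D_2$ by $\tau^{-(\nu+1)|I|}(\mathcal V_\alpha D_1)(\mathcal U_\alpha D_2)$. The effect of $\mathcal T_\beta$ is to replace it by $\tau^{-(\nu+1)|J|}(\mathcal U_\beta D_1)(\mathcal V_\beta D_2)$. Because $|I|=|J|$, Eq. (16) implies

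$$\tau^{-\binom N2}\,\mathcal T_\alpha\big[\Delta(\alpha)\Delta(\beta)F\big]=\tau^{-\binom k2}\,\mathcal T_\beta\big[\Delta(\alpha)\Delta(\beta)F\big].\tag{17}$$

Now let the $a_n$ be positive and distinct, and likewise the $m_f$. Set $\alpha=ra/\tau$ and $\beta=rm^2$. Expanding the determinant in Eq. (7), we obtain

$$\langle F(r\lambda,\beta)\rangle=\frac1{\Delta(\tau\alpha)}\int\prod_nd\lambda_n\,w(\lambda_n;a_n)\ \Delta(r\lambda)F(r\lambda,\beta).\tag{18}$$

This is the left side of Eq. (17) divided by $\Delta(\alpha)\Delta(\beta)$. Since $\tau\beta_f/r=\tilde y_f^2$, the right side gives $\langle F(\alpha,r\tilde\lambda)\rangle$ in the same way. Both averages are continuous in $a_n\ge0$ and $m_f\ge0$, because the $\lambda_j$ and $\tilde\lambda_f$ are almost surely positive. This proves Eq. (9).

## 4 Gap equation for the spectrum

We now set the masses to zero and let the number of flavors tend to infinity. The dual model then becomes the zero-temperature model at infinite volume. We describe this limit in Sec. 4.1, treat the special and the general case in Secs. 4.2 and 4.3, and recover Eq. (2) in Sec. 4.4.

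### 4.1 Infinitely many flavors

Let $M(x)=G(x)G(x)^\dagger$ with $G(x)$ from Eq. (3), and let $s_1(x)\ge\dots\ge s_N(x)$ be the eigenvalues of this $N\times N$ matrix. For a positive sequence $t_k\to1$ put

$$M_k(x)=G(t_ka,b^{(k)}/x)\,G(t_ka,b^{(k)}/x)^\dagger,\tag{19}$$

with the same $g_{ni}$ for all $x$. In Appendix A we establish three facts.

(a) Almost surely $\sum_i1/b_i<\infty$, and the series defining $M(x)$ converges uniformly for bounded $x$ and all $Y$.

(b) $M_k(x)$ converges in law to $M(x)$, jointly for any finite set of values of $x$.

(c) For each $x>0$, almost surely no $s_j(x)$ equals one.

### 4.2 Special case

Let all $y_n^2$ be equal to a number $a\ge0$, and write $g_i=(g_{1i},\dots,g_{Ni})^T$. Consider the matrix gap equation

$$\boxed{\ \det\Big(1-\sum_{i=1}^\infty\frac{g_ig_i^\dagger}{a+b_i/x}\Big)=0\ }\tag{20}$$

The sum is $M(x)$. It is continuous and strictly increasing in $x$, and it vanishes as $x\to0$. Its smallest eigenvalue diverges as $x\to\infty$, because that of $\sum_{i\le L}g_ig_i^\dagger$ diverges with $L$. Hence Eq. (20) has $N$ positive roots $x_1\le\dots\le x_N$, determined by $s_j(x_j)=1$. We now show that

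$$(\lambda_1,\dots,\lambda_N)\overset{d}{=}(x_1,\dots,x_N).\tag{21}$$

Both sides are continuous in $a$, so we may assume $a>0$. Let $k\ge N$. Take independent standard Gaussian matrices $K$ and $Z$ of sizes $N\times k$ and $(k+\nu)\times k$, and set

$$\mathcal H=\begin{bmatrix}KK^\dagger-a&KZ^\dagger\\ZK^\dagger&ZZ^\dagger\end{bmatrix}.\tag{22}$$

For $\mu=ax/k>0$ the lower right block of $\mathcal H+\mu$ is positive definite. Its Schur complement is

$$\mu K(Z^\dagger Z+\mu)^{-1}K^\dagger+\mu-a=a\,[M_k(x)+x/k-1],\tag{23}$$

where $t_k=1$ and the $g_{ni}$ are the entries of $K$ in the eigenbasis of $Z^\dagger Z$.

It follows that $\mathcal H$ has exactly $N$ negative eigenvalues, which we write as $-ax_j^{(k)}/k$ with $x_1^{(k)}\le\dots\le x_N^{(k)}$. Moreover, $x_j^{(k)}<x$ holds precisely if the $j$-th largest eigenvalue of $M_k(x)$ exceeds $1-x/k$. By (b) and (c), the $x_j^{(k)}$ converge jointly in law to the $x_j$.

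The joint density of the $x_j^{(k)}$ is computed in Appendix C. It is supported on $(0,k)^N$ and proportional to

$$\Delta(x)\,\det\big[x_j^{\,l}\,L_k^{\nu+l}(-ax_j/k)\big]\prod_{j=1}^Nx_j^\nu\,(1-x_j/k)^{k-N}e^{ax_j/k},\tag{24}$$

where $l=0,\dots,N-1$ and the $L_k^{\nu+l}$ are Laguerre polynomials. Their power series show that $k^{-\nu-l}L_k^{\nu+l}(-z/k)\to\mathcal I_{\nu+l}(z)$ locally uniformly. Furthermore, $x^l\mathcal I_{\nu+l}(ax)=\partial_a^l\mathcal I_\nu(ax)$. Up to a constant factor, the expression (24) thus converges locally uniformly to

$$\Delta(x)\,\det\big[\partial_a^l\mathcal I_\nu(ax_j)\big]\prod_{j=1}^Nx_j^\nu e^{-x_j}.\tag{25}$$

We already know that the laws converge to a probability measure, so the density of the $x_j$ is proportional to (25). The same is true of Eq. (7) in the limit $a_n\to a$. This proves Eq. (21).

### 4.3 General case

Let $Y$ be arbitrary and $x>0$. We apply Eq. (9) with $m_f=0$ and $r=k/x$.

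The left side counts the eigenvalues above one of $x\Lambda^{-1/2}(KK^\dagger/k)\Lambda^{-1/2}$, where $\Lambda={\rm diag}(\lambda_j)$ and $K=[g_{nf}]$. Since $KK^\dagger/k\to1$, it converges to the number of $\lambda_j$ below $x$.

On the right side we have $r\tilde\lambda=b^{(k)}/x$. This side therefore counts the eigenvalues above one of $M_k(x)$, with $t_k=r/\tau\to1$. Using (b) and (c), we arrive at

$$\boxed{\ \#\{j:\lambda_j<x\}\ \overset{d}{=}\ \#\{j:s_j(x)>1\}\ }\tag{26}$$

Equivalently, ${\rm Prob}(\lambda_j<x)={\rm Prob}(s_j(x)>1)$ for each $j=1,\dots,N$.

For the lowest eigenvalue this can be turned into a scalar equation. Let $e_{ni}$ be independent unit exponentials. For $\alpha_n\ge0$ and $\beta_i>0$, the squared operator norm of $G(\alpha,\beta)$ is distributed like the maximum of $\sum_{(n,i)\in\pi}e_{ni}/(\alpha_n+\beta_i)$ over lattice paths $\pi$ from $(1,1)$ to $(N,k)$ whose steps increase $n$ or $i$ by one [17,20]. We apply this to the first $k$ columns of $G(x)$ and let $k\to\infty$. The path sums increase with $x$, so Eq. (26) gives

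$$\lambda_1\overset{d}{=}\inf\Big\{x>0:\ \sup_\pi\sum_{(n,i)\in\pi}\frac{e_{ni}}{y_n^2+b_i/x}>1\Big\}.\tag{27}$$

Keeping only the straight path $i=1$ and replacing the $e_{n1}$ by their mean leads back to Eq. (2).

### 4.4 Large-$N$ limit

Eq. (26) reduces the rescaling found in Refs. [6,7], for each individual eigenvalue, to a law of large numbers. Assume $\bar q\ge\delta N$ with fixed $\delta>0$, i.e., $\Xi^2\ge\delta\Sigma^2$, and put $x=u/\bar q$.

Given the $b_i$, the mean of $G(x)^\dagger G(x)$ is diagonal with decreasing entries $d_i=\sum_n(a_n+b_i/x)^{-1}$. The mean squared Hilbert-Schmidt norm of the fluctuation is

$$\sum_{n=1}^N\Big(\sum_i\frac1{a_n+b_i/x}\Big)^2\le\frac{u^2}{\delta^2N}\Big(\sum_i\frac1{b_i}\Big)^2 .\tag{28}$$

By Weyl's inequality, $s_j(x)-d_j\to0$ in probability.

Eq. (1) and the Cauchy-Schwarz inequality give $\bar q\sum_n(a_n+\bar q)^{-2}\ge\delta$. Hence $d_j-1$ has the sign of $u-b_j$ and modulus at least $\delta|u-b_j|/\max(u,b_j)$. It follows that ${\rm Prob}(\bar q\lambda_j<u)\to{\rm Prob}(b_j<u)$.

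## 5 Chiral condensate and zero modes

At the origin of the spectrum a single column of $G(x)$ suffices, and the gap equation becomes scalar. We show this for the spectral density in Sec. 5.1 and for the zero modes in Sec. 5.2.

### 5.1 Spectral density at the origin

Let $e_1,\dots,e_N$ be independent unit exponentials. For $t>0$, let $\hat q(t)$ be the positive root of

$$\sum_{n=1}^N\frac{e_n}{y_n^2+q}=t,\tag{29}$$

or zero if there is none. Write $\hat q=\hat q(1)$. We claim that the mean density $\rho$ of the $\lambda_j$ satisfies

$$\lim_{\lambda\to0}\lambda^{-\nu}\rho(\lambda)=\frac{\langle\hat q^{\,\nu+1}\rangle}{\nu!\,(\nu+1)!}\tag{30}$$

for every $N$, $\nu$ and $Y$.

In polar coordinates, the joint density of the $\lambda_j$ is proportional to $\Delta(\lambda)^2\prod_j\lambda_j^\nu e^{-\lambda_j}$ times the angular average of $\exp(2\,{\rm Re\,tr}\,Y^\dagger X)$. This average is continuous and bounded by a multiple of $\exp(\sum_j\lambda_j/2)$. Hence the limit in Eq. (30) exists, and we call it $c$. For the same reason ${\rm Prob}(\lambda_2<\varepsilon)=O(\varepsilon^{2\nu+2})$ and ${\rm Prob}(\lambda_1<\varepsilon)\sim c\,\varepsilon^{\nu+1}/(\nu+1)$.

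For one massless flavor $\tilde\lambda=\Gamma_{\nu+1}$, and Eq. (9) reads

$${\rm Prob}\Big(\sum_j\frac{e_j}{\lambda_j}>r\Big)={\rm Prob}\big(\tau\,\Gamma_{\nu+1}<\hat q(r/\tau)\big).\tag{31}$$

Let $r\to\infty$. The term $e_1/\lambda_1$ exceeds $r$ with probability asymptotic to $c\,\nu!\,r^{-\nu-1}$. The sum of the other terms has a tail of order $r^{-2\nu-2}$ and does not change this. Since $\hat q(t)$ is continuous and at most $\sum_ne_n/t$, dominated convergence shows that the right side is asymptotic to $r^{-\nu-1}\langle\hat q^{\,\nu+1}\rangle/(\nu+1)!$. This proves Eq. (30).

The density of the points $b_i/\bar q$ obeys Eq. (30) with $\hat q$ replaced by $\bar q=N^2\Xi^2$. The condensate obtained by matching the universal density at the origin in the sector $\nu$ is therefore exactly

$$\Xi_\nu=\frac1N\,\langle\hat q^{\,\nu+1}\rangle^{1/(2\nu+2)}.\tag{32}$$

The law of $\hat q$ does not depend on $\nu$. The topological sectors thus measure successive moments of one random condensate, and $\Xi_0<\Xi_1<\Xi_2<\cdots$ at every finite $N$.

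### 5.2 Zero modes

Let $\nu\ge1$ and set $y_n=0$ for $n>N$. Given $X$, choose $\psi$ uniformly among the unit vectors with $X^\dagger\psi=0$. Let $g_1,\dots,g_{N+\nu}$ be independent standard complex Gaussians. We claim that for every $N$ and $Y$

$$\psi\overset{d}{=}\Big(\frac{g_n}{\sqrt{y_n^2+q}}\Big)_{n=1,\dots,N+\nu},\qquad\text{where } q>0 \text{ solves }\ \sum_{n=1}^{N+\nu}\frac{|g_n|^2}{y_n^2+q}=1 .\tag{33}$$

In other words, the random gap equation is the normalization condition of the zero mode.

First let $\nu=1$ and $A=YY^\dagger$. We use the Kac-Rice formula, which was applied to eigenvectors of shifted Gaussian matrices in Ref. [21]. The density of $\psi$ with respect to the uniform measure is proportional to the density of $X^\dagger\psi$ at zero times the mean of $|\det X^\dagger|_{\psi^\perp}|^2$. No conditioning is needed, since the restriction of $X^\dagger$ to $\psi^\perp$ is independent of $X^\dagger\psi$.

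The first factor is $\pi^{-N}e^{-\psi^\dagger A\psi}$. For the second, an expansion in minors gives, for square $W$ and deterministic $B$,

$$\langle|\det(W+B)|^2\rangle=\int_0^\infty dq\,e^{-q}\det(B^\dagger B+q).\tag{34}$$

In our case $B^\dagger B$ is the compression of $A$ to $\psi^\perp$. By Cramer's rule, $\det(B^\dagger B+q)=\det(A+q)\,\psi^\dagger(A+q)^{-1}\psi$. The phases of the $\psi_n$ are thus uniform and independent of each other and of the intensities $p_n=|\psi_n|^2$. On the simplex, the intensities have a density proportional to

$$\int_0^\infty dq\ e^{-\sum_np_n(a_n+q)}\prod_n(a_n+q)\sum_n\frac{p_n}{a_n+q}.\tag{35}$$

Now substitute $e_n=p_n(a_n+q)$. Because $a_{N+1}=0$, this maps the product of the open simplex and the half-line $q>0$ bijectively onto $(0,\infty)^{N+1}$. The Jacobian is $\prod_n(a_n+q)\sum_np_n/(a_n+q)$. The integrand of (35) is therefore the density of independent unit exponentials $e_n$, which proves Eq. (33) for $\nu=1$.

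For $\nu>1$ we append $\nu-1$ independent centered Gaussian columns to $X$. This gives a model of size $N+\nu-1$ and charge one with the same $YY^\dagger$. Its zero mode lies in the kernel of $X^\dagger$. By the unitary invariance of the new columns it is uniform on the unit sphere of this kernel. Hence Eq. (33) holds for all $\nu\ge1$.

As an application, take the special case and let $p$ be the weight of $\psi$ on the last $\nu$ coordinates. With independent $\Gamma_N$ and $\Gamma_\nu$, Eq. (33) becomes

$$a\,p^2+(\Gamma_N+\Gamma_\nu-a)\,p-\Gamma_\nu=0 .\tag{36}$$

Here $a/N=(T/T_c)^2$. For $N\to\infty$ at fixed $\nu$ and $T$, the weight $p$ tends to zero if $T\le T_c$ and to $1-T_c^2/T^2$ if $T>T_c$. When the condensate disappears, the zero mode therefore starts to concentrate on $\nu$ basis states. In the critical window $a=N+\theta\sqrt N$, the central limit theorem for $\Gamma_N$ shows that $\sqrt N\,p$ converges in law to $\frac12(\zeta+\sqrt{\zeta^2+4\Gamma_\nu})$. Here $\zeta$ is a real Gaussian with mean $\theta$ and variance one, independent of $\Gamma_\nu$.

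## 6 Discussion

We have shown that the gap equation and the Bessel process, which arise in Refs. [6,7] from a saddle point, describe the finite-temperature model exactly once the gap equation is given random weights. The Bessel process enters even above $T_c$ and even for $N=1$. It appears as the spectrum of a dual model whose size is the number of valence flavors, so that no large volume is required. In the broken phase and for large $N$ the weights average out, and only the rescaling by the condensate remains.

Our identities are equalities in law. The auxiliary variables $b_i$ and $g_{ni}$ are not constructed as functions of $W$. For unequal $y_n$, Eq. (26) determines the law of each eigenvalue, but we have not obtained an analogue of the joint identity (21). The argument of Sec. 4.2 uses the resolvent form of $M(x)$, which is lost in that case. We have also treated only the quenched unitary ensemble. The proof of the duality relies on determinants, and it remains open whether the orthogonal and symplectic ensembles have a similar structure.

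## Appendix A. Convergence

Let $W$ be the matrix of the model of size $k$, and let $R={\rm tr}(W^\dagger W+\mu)^{-1}$ with $\mu>0$. Gaussian integration by parts gives

$$k\ge\langle{\rm tr}\,W^\dagger W(W^\dagger W+\mu)^{-1}\rangle=\langle R(\nu+\mu R)\rangle\ge\mu\langle R\rangle^2 .\tag{A.1}$$

With $\mu=L/k$ we obtain $\langle\sum_i(b_i^{(k)}+L)^{-1}\rangle\le L^{-1/2}$. By Fatou's lemma the same bound holds for the $b_i$. Hence the mean number of points up to $L$ is at most $2L^{1/2}$, and the mean sum of the reciprocals of the points above $L$ is at most $2L^{-1/2}$. Markov's inequality yields

$${\rm Prob}\Big(\sum_{i>L}1/b_i^{(k)}>\varepsilon\Big)\le2(1+1/\varepsilon)L^{-1/2}\tag{A.2}$$

for all $k$, and likewise for the $b_i$. In particular $\sum_i1/b_i<\infty$ almost surely.

The columns $i>L$ contribute to $M(x)$ a positive semidefinite matrix of trace at most $x\sum_{i>L}|g_i|^2/b_i$. Given the $b_i$, this bound has mean $Nx\sum_{i>L}1/b_i$. This proves (a).

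The same estimate applies to $M_k(x)$. By Eq. (A.2), the contribution of the columns $i>L$ tends to zero in probability as $L\to\infty$, uniformly in $k$. The first $L$ columns converge in law by Sec. 2.2. This proves (b).

Finally, condition on the $b_i$ and on the columns $i>N$. Then $\det(1-M(x))$ is a polynomial in the real and imaginary parts of the first $N$ columns. It is non-zero when these columns form a large multiple of the unit matrix, so it vanishes with probability zero. This proves (c).

## Appendix B. Generating function of the counting variable

The family (10) is symmetric, up to signs, under the exchange of $\alpha$ and $\beta$. We may therefore assume $k\le N$. The matrix $G=G(\alpha,\beta)$ has a density proportional to

$$\prod_{n,f}(\alpha_n+\beta_f)\,\exp\big(-{\rm tr}\,\alpha GG^\dagger-{\rm tr}\,\beta G^\dagger G\big),\tag{B.1}$$

where $\alpha$ and $\beta$ are read as diagonal matrices. Here and below, constants of proportionality depend only on $N$ and $k$.

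As in Ref. [17], we pass to the squared singular values $s_1,\dots,s_k$, with Jacobian $\Delta(s)^2\prod_ls_l^{N-k}$. The two angular integrals are Itzykson-Zuber integrals [22], one of them with $N-k$ vanishing eigenvalues. They are proportional to

$$\frac{\det[e^{-\beta_fs_l}]}{\Delta(\beta)\Delta(s)}\qquad\text{and}\qquad\frac{\det[\,e^{-\alpha_ns_l}\mid\alpha_n^{\,p}\,]}{\Delta(\alpha)\Delta(s)\prod_ls_l^{N-k}},\tag{B.2}$$

where the last $N-k$ columns of the second determinant have $p=0,\dots,N-k-1$. The Jacobian cancels. We insert a factor $1-\xi$ for each $s_l>1$ and integrate over the $s_l$ column by column. This gives

$$\Delta(\alpha)\Delta(\beta)F\ \propto\ \prod_{n,f}(\alpha_n+\beta_f)\ \det\left[\frac{1-\xi e^{-\alpha_n-\beta_f}}{\alpha_n+\beta_f}\ \Big|\ \alpha_n^{\,p}\right].\tag{B.3}$$

We expand by multilinearity, taking the exponential term in the columns $f\in J$, and then perform a Laplace expansion along these columns. The term belonging to the rows $I$ is $\pm\xi^{|J|}$ times the exponential in Eq. (10), times a Cauchy determinant and a Cauchy-Vandermonde determinant. Up to signs these two determinants equal

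$$\frac{\Delta(\alpha_I)\Delta(\beta_J)}{\prod_{I\times J}(\alpha_n+\beta_f)}\qquad\text{and}\qquad\frac{\Delta(\alpha_{I^c})\Delta(\beta_{J^c})}{\prod_{I^c\times J^c}(\alpha_n+\beta_f)} .\tag{B.4}$$

The prefactor in Eq. (B.3) cancels the denominators and leaves the products over $I\times J^c$ and $I^c\times J$. These combine with the numerators to $\pm D_1D_2$, as claimed.

## Appendix C. Negative eigenvalues for the special case

We derive Eq. (24). Let $c$ be a real diagonal matrix with distinct ordered entries $c_n$, and let $g$ be a standard Gaussian vector. The eigenvalues $q_i$ of $c+gg^\dagger$ interlace with the $c_n$. On the interlacing set they have the density $\Delta(q)\Delta(c)^{-1}e^{-\sum_i(q_i-c_i)}$, see Ref. [20]. The indicator of this set is $\det[\Theta(q_i-c_n)]$, with $\Theta$ the step function. The Andréief identity therefore gives

$$\Big\langle\frac{\det[\varphi_j(q_i)]}{\Delta(q)}\Big\rangle=\frac{\det[\langle\varphi_j(c_n+\Gamma_1)\rangle]}{\Delta(c)} .\tag{C.1}$$

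If $k$ independent terms $gg^\dagger$ are added, iteration replaces $\Gamma_1$ by $\Gamma_k$.

Choose $\varphi_j(q)=q^jh(q)$ for $j=0,\dots,N+k+\nu-1$, where $h-1$ is smooth with compact support in $q<0$. The left side of Eq. (C.1) is then $\langle\prod_ih(q_i)\rangle$, and only the negative eigenvalues contribute to the product.

We obtain the matrix $\mathcal H$ of Eq. (22) by sending $N$ of the $c_n$ to $-a$ and the other $k+\nu$ to zero. In this limit the rows of the determinant become derivatives. After row operations they are $\langle(1-\partial)^l\varphi_j(c_0+\Gamma_k)\rangle$, with $l<N$ for $c_0=-a$ and $l<k+\nu$ for $c_0=0$.

Integration by parts shows that $\langle(1-\partial)\varphi(c_0+\Gamma_1)\rangle=\varphi(c_0)$. Up to factors independent of $h$, we are thus left with three groups of rows:

$$\begin{aligned}&(1-\partial)^lq^j\big|_{q=0}, && 0\le l<\nu,\\ &\int_0^\infty dq\,q^{j+l}e^{-q}, && 0\le l<k,\\ &\int_{-a}^\infty dq\,q^jh(q)\,(q+a)^le^{-q}, && k-N\le l<k .\end{aligned}\tag{C.2}$$

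By column operations we replace the $N$ highest powers $q^j$ by the polynomials $q^{\nu+p}L_k^{\nu+p}(q)$ with $p=0,\dots,N-1$. These vanish at least to order $\nu$ at zero. With respect to $e^{-q}dq$ on $q>0$, they are orthogonal to all polynomials of degree below $k$. In the new columns the first two groups of rows therefore vanish, and so does the part $q>0$ of the third group. The determinant is block triangular, and

$$\Big\langle\prod_ih(q_i)\Big\rangle\ \propto\ \det\left[\int_{-a}^0dq\,h(q)\,q^{\nu+p}L_k^{\nu+p}(q)\,(q+a)^{k-N+l}e^{-q}\right]_{l,p=0,\dots,N-1}\tag{C.3}$$

with a constant independent of $h$. These averages determine the law of the $N$ negative eigenvalues. Applying the Andréief identity once more and substituting $q=-ax/k$, we obtain the density (24).
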